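# Fractional colourings and the limits of iteration by means for partially commuting nonexpansive semigroups in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Motivated by Kim (Fixed Point Theory Appl. 2012:185, 2012), whose viscosity scheme combines one left amenable semigroup with countably many nonexpansive mappings, we determine how far the fixed point part of that scheme extends to families of semigroups. Place a left amenable semigroup at each vertex of a graph. Let these semigroups act nonexpansively on a Hilbert space, with a common fixed point, so that actions at nonadjacent vertices commute. We prove that some sequence of means makes the scheme converge to a common fixed point for all such actions if and only if the vertex set is a countable union of sets of finite fractional chromatic number $\chi_f$, defined through finite subgraphs. This holds for some graphs that are not countably colourable, and it fails for some triangle-free graphs. If the graph has an edge, then among iterations built by convex combinations from $n$ means fixed in advance, the optimal worst-case distance to the individual fixed point sets is $\min\{1,\sqrt{\chi_f/n}\}$, up to a factor 4, when the start is within distance 1 of a common fixed point. For an arbitrary semigroup, suitable means exist whenever some mean is positive on every right ideal.

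**MSC:** 05C15; 43A07; 47H09; 47H20; 47J25

**Keywords:** nonexpansive semigroup; mean; common fixed point; fractional chromatic number; lower bound

## 1 Introduction

Throughout, $H$ denotes a real Hilbert space and $F(T)$ the fixed point set of a mapping $T$. A *representation* of a semigroup $S$ is a family $\Im=\{T_t:t\in S\}$ of nonexpansive self-mappings of some $H$ such that
$$T_{st}=T_sT_t\quad(s,t\in S),\qquad F(\Im):=\bigcap_{t\in S}F(T_t)\neq\emptyset .$$
For a mean $\mu$, we write $T_\mu x=\int T_tx\,d\mu(t)$.

Two classical hypotheses reduce a common fixed point problem to a single mapping. One is countability. In 1973, Bruck [1] showed that a strict convex combination of countably many nonexpansive mappings with a common fixed point has only their common fixed points. In 2001, Shimoji and Takahashi [2] obtained the same conclusion for W-mappings. The other is amenability. In 1981, Takahashi [3] showed that $T_\mu x\in F(\Im)$ for an invariant mean $\mu$. Suzuki [4] characterized common fixed points of commutative semigroups by invariant means in Banach spaces, and Lau, Miyake and Takahashi [5] studied iterations with left regular means.

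Saeidi [6], Piri [7] and Kim [8] combined the two hypotheses. The fixed point part of Kim's scheme ([8], Corollary 3.2, with $C=H$) is
$$\begin{cases}y_n=(1-\gamma_n)x_n+\gamma_nT_{\mu_n}W_nx_n,\\ x_{n+1}=\alpha_n\gamma f(W_nx_n)+\beta_nx_n+((1-\beta_n)I-\alpha_nA)T_{\mu_n}W_ny_n,\end{cases}\tag{1.1}$$
where $W_n$ is the W-mapping of nonexpansive mappings $N_1,N_2,\dots$. For slowly varying, strongly left regular means, and under an invariance condition on the $N_i$, the limit is the point $p\in\mathcal F:=F(\Im)\cap\bigcap_iF(N_i)$ satisfying
$$\langle(\gamma f-A)p,z-p\rangle\le0,\quad\forall z\in\mathcal F.\tag{1.2}$$

In this paper, we ask which semigroups can be treated by (1.1) when *any* means are allowed. For families of left amenable semigroups with a prescribed commutation pattern, we give a complete answer (Theorem 3.1). It is governed by the fractional chromatic number of the graph of pairs that need not commute. This number is exactly the best constant in an error bound (Theorem 3.2), and it gives the optimal rate for convex iterations with prescribed means (Theorem 3.3). For a single mapping, the optimal residual rate was found by Lieder [9] and Park and Ryu [10]. Example 3.1 shows that means go beyond any reduction to countably many amenable subsemigroups. Example 3.2 shows that all sequences of means can fail even when two of any three generators commute. Theorem 3.4 gives a sufficient condition for arbitrary semigroups.

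Our passage between means and finite covering numbers follows Kelley's work on strictly positive measures [11]. Fractional colourings have been used to measure noncommutativity in group theory [12] and for quantum measurements [13]. We know of no earlier use for nonexpansive mappings.

## 2 Preliminaries

Let $B(S)$ be the space of bounded real functions on $S$. A *mean* on a subspace $X\ni1$ is a functional $\mu$ with $\|\mu\|=\mu(1)=1$. If $X$ contains the coefficient functions $t\mapsto\langle T_tx,y\rangle$, then
$$\langle T_\mu x,y\rangle=\mu_t\langle T_tx,y\rangle$$
defines a nonexpansive mapping that fixes $F(\Im)$. By the Hahn–Banach theorem, $\mu$ extends to a mean on $B(S)$ with the same $T_\mu$. Means are on $B(S)$ unless stated otherwise, and $\mu(D)=\mu(1_D)$.

Put $(l_sh)(t)=h(st)$. The semigroup $S$ is *left amenable* if some mean satisfies $\mu\circ l_s=\mu$ for all $s$. It is *left reversible* if any two right ideals meet; right ideals are always nonempty. The first property implies the second.

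**Definition 2.1** A mean $\mu$ is *determining* if $F(T_\mu)=F(\Im)$ for every representation of $S$.

For a representation and a point $x$, put $\varphi_x(t)=\|T_tx-x\|^2$.

**Lemma 2.1** *For every mean $\mu$, $x\in H$ and $p\in F(\Im)$,*
$$\|x-T_\mu x\|^2\le\mu(\varphi_x)\le2\langle x-T_\mu x,x-p\rangle.\tag{2.1}$$
*In particular, $T_\mu x=x$ if and only if $\mu(\varphi_x)=0$. If $\mu\circ l_s=\mu$, then $T_sT_\mu x=T_\mu x$.*

*Proof* Put $z=T_\mu x$ and $h(y)=\mu_t\|T_tx-y\|^2$. Then $h(y)=h(z)+\|y-z\|^2$, and $y=x$ gives the first inequality. The second follows by expanding $\|T_tx-p\|^2\le\|x-p\|^2$ and applying $\mu$. Finally, as in [3], invariance gives $h(T_sz)=\mu_t\|T_sT_tx-T_sz\|^2\le h(z)$, so $T_sz=z$. □

Let $\Gamma$ be a simple graph on a nonempty set $V$, with adjacency $\sim$. For a finite nonempty $U\subset V$, its *fractional chromatic number* is given by
$$\frac1{\chi_f(U)}=\max_\pi\min_{v\in U}\pi\{Y:v\in Y\},\tag{2.2}$$
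where $\pi$ ranges over probability distributions on the independent subsets $Y$ of $U$. For infinite $U$, we define $\chi_f(U)$ as the supremum over its finite subsets.

**Definition 2.2** Let $R_v$, $v\in V$, be disjoint semigroups. Their *graph product* is the monoid of words in $\bigcup_vR_v$, subject to the multiplication of each $R_v$ and to the relations $st=ts$ for $s\in R_u$, $t\in R_v$, where $u,v$ are distinct and nonadjacent. Its identity $e$ is the empty word. An identity of $R_v$, if there is one, is not identified with $e$.

For a representation of the graph product, put $F_v=\bigcap_{s\in R_v}F(T_s)$, so that $F(\Im)=\bigcap_vF_v$. The model case is $R_v=(\{1,2,\dots\},+)$, which describes a family of single mappings, some pairs of which are known to commute.

We call the data of (1.1) *admissible* if $x_0\in H$ and the following hold:

(A1) $N_i:H\to H$ are nonexpansive, $\mathcal F\ne\emptyset$, $0<\lambda_i\le\lambda<1$, and $W_n=G_{n,1}$, where $G_{n,n+1}=I$ and $G_{n,k}=\lambda_kN_kG_{n,k+1}+(1-\lambda_k)I$;

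(A2) $f:H\to H$ is a contraction with coefficient $\alpha$, $A$ is bounded, linear and self-adjoint, $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$, and $0<\gamma\alpha<\bar\gamma$;

(A3) $\alpha_n,\beta_n,\gamma_n\in[0,1]$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, and all cluster points of $\{\beta_n\}$ and $\{\gamma_n\}$ lie in $(0,1)$.

Then $A-\gamma f$ is Lipschitzian and strongly monotone, so (1.2) has a unique solution.

**Lemma 2.2** ([2]) *Under (A1), the nonexpansive mappings $W_n$ converge pointwise to a mapping $W$ with $F(W)=\bigcap_iF(N_i)$.*

The convergence is uniform on bounded sets, since $\|W_{n+1}x-W_nx\|\le2\lambda^{n+1}\|x-p\|$ for $p\in\mathcal F$.

**Lemma 2.3** (Demiclosedness; see [8], Lemma 2.2) *If $M:H\to H$ is nonexpansive, $x_n\rightharpoonup z$ and $x_n-Mx_n\to0$, then $Mz=z$.*

The next estimate comes from the known analysis of Halpern's iteration [9, 14]. We include its proof.

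**Lemma 2.4** *Let $M:H\to H$ be nonexpansive and $x_{k+1}=\frac1{k+2}x_0+\frac{k+1}{k+2}Mx_k$. Then, for $p\in H$ and $n\ge1$,*
$$2\langle x_n-Mx_n,x_n-p\rangle\le\|x_0-p\|^2/n.$$

*Proof* Translate so that $x_0=0$, and put $g_k=x_k-Mx_k$. Nonexpansiveness gives
$$2\langle g_{k+1}-g_k,x_{k+1}-x_k\rangle\ge\|g_{k+1}-g_k\|^2,$$
and the recursion gives
$$x_{k+1}-x_k=-\frac{x_{k+1}}{k+1}-g_k=-\frac{x_k}{k+2}-\frac{k+1}{k+2}g_k.$$
Pair the first expression with $g_{k+1}$ and the second with $g_k$. It follows that $k(k+1)\|g_k\|^2+2(k+1)\langle g_k,x_k\rangle$ is nonincreasing in $k$. It vanishes at $k=0$. Hence
$$2\langle g_n,x_n-p\rangle\le-n\|g_n\|^2+2\|g_n\|\|p\|\le\|p\|^2/n.\qquad\square$$

## 3 Main results: exact conditions and optimal rates

In Theorems 3.1–3.3, $S$ is the graph product of left amenable semigroups $R_v$ over $\Gamma$.

**Theorem 3.1** *The following are equivalent:*

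(i) *$V$ is a countable union of sets $V_k$ with $\chi_f(V_k)<\infty$.*

(ii) *$S$ has a determining mean.*

(iii) *There is a sequence of means for which (1.1) converges strongly to the solution of (1.2), for every representation and all admissible data.*

(iv) *For every representation, there are a subspace $X\subset B(S)$ containing $1$ and the coefficient functions, and means $\mu_n$ on $X$, such that (1.1) has a weak cluster point in $F(\Im)$ for all admissible data.*

*If (i) fails, then for every sequence of means on $B(S)$ there are a representation on $\mathbb R^2$ and admissible data for which $x_n=x_0\notin F(\Im)$ for all $n$.*

**Theorem 3.2** *Let $\emptyset\ne U\subset V$ and $0<c<\infty$. There is a mean $\mu$ such that*
$$\sup_{v\in U}d(x,F_v)^2\le c\int\|T_tx-x\|^2\,d\mu(t)\tag{3.1}$$
*for all representations and all $x$ if and only if $c\ge\chi_f(U)$.*

An *$n$-step convex scheme* consists of means $\mu_0,\dots,\mu_{n-1}$, fixed in advance, and a rule for choosing
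$$x_{k+1}\in\operatorname{co}\{x_0,T_{\mu_0}x_0,\dots,T_{\mu_k}x_k\},\qquad0\le k<n.$$
The convex coefficients may depend arbitrarily on $x_0$ and on the representation. This class contains the Mann, Ishikawa and Halpern iterations for the mappings $T_{\mu_k}$. It also contains (1.1), at two steps per iteration, when $N_i=A=I$, $\gamma=1$, $f\equiv x_0$ and $\alpha_n+\beta_n\le1$. Put
$$E_n=\inf_{\text{schemes}}\ \sup_{\Im,\ d(x_0,F(\Im))\le1}\ \sup_{v\in V}d(x_n,F_v).$$

**Theorem 3.3** *Suppose that $\Gamma$ has an edge, and let $\chi=\chi_f(V)\in[2,\infty]$. Then, for all $n\ge1$,*
$$\frac14\min\Big\{1,\sqrt{\frac\chi n}\Big\}\le E_n\le\min\Big\{1,\sqrt{\frac\chi n}\Big\}.$$
*The lower bound already holds for representations on $\mathbb R^2$.*

**Theorem 3.4** *Let $S$ be any semigroup having a mean $m$ with $m(J)>0$ for every right ideal $J$. Then $S$ satisfies statements (ii) and (iii) of Theorem 3.1.*

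The proofs use five lemmas.

**Lemma 3.1** *Let $\mu$ be a determining mean of any semigroup, and let $\mu_n=\mu$ for all $n$. For every representation and all admissible data, (1.1) converges strongly to the solution $p$ of (1.2).*

*Proof* Put $M=T_\mu$, $g=\gamma f(p)-Ap$, $\kappa=\bar\gamma-\gamma\alpha$ and $\sigma_n=1-\beta_n-\alpha_n\bar\gamma$. We consider only large $n$, so that $\sigma_n$ is bounded away from zero and $\|(1-\beta_n)I-\alpha_nA\|\le\sigma_n$.

Apply the identity for the squared norm of a convex combination to $W_nx_n$ and to $y_n$. It gives $\|y_n-p\|^2\le\|x_n-p\|^2-d_n$, where
$$d_n=\gamma_n\frac{1-\lambda_1}{\lambda_1}\|W_nx_n-x_n\|^2+\gamma_n(1-\gamma_n)\|MW_nx_n-x_n\|^2.$$
From (1.1),
$$\|x_{n+1}-p-\alpha_ng\|\le(\beta_n+\alpha_n\gamma\alpha)\|x_n-p\|+\sigma_n\|y_n-p\|.$$
The two coefficients add up to $1-\kappa\alpha_n$. Thus $\|x_{n+1}-p\|\le\max\{\|x_n-p\|,\|g\|/\kappa\}$, and $\{x_n\}$ is bounded. Squaring and using $\|u+w\|^2\le\|u\|^2+2\langle w,u+w\rangle$, we obtain
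$$\|x_{n+1}-p\|^2\le(1-\kappa\alpha_n)\|x_n-p\|^2+c_n,\qquad c_n=2\alpha_n\langle g,x_{n+1}-p\rangle-\sigma_nd_n.\tag{3.2}$$

Let $\varepsilon>0$, and suppose that $c_n>\varepsilon\alpha_n$ along a subsequence. Along it, $\langle g,x_{n+1}-p\rangle>\varepsilon/2$ and $d_n\to0$. Consequently $Wx_n-x_n$, $Mx_n-x_n$, $y_n-x_n$ and $x_{n+1}-x_n$ all tend to zero along it. By Lemmas 2.2 and 2.3, a weak cluster point $z$ of the subsequence belongs to $F(W)\cap F(M)=\mathcal F$. But $\langle g,z-p\rangle\ge\varepsilon/2$, contrary to (1.2).

Hence $c_n\le\varepsilon\alpha_n$ eventually. Since $\sum\alpha_n=\infty$, (3.2) gives $\limsup\|x_n-p\|^2\le\varepsilon/\kappa$, and $\varepsilon$ was arbitrary. □

In Lemmas 3.2–3.4, $S$ is the graph product of Theorem 3.1.

**Lemma 3.2** *Let $a,b\in\mathbb R^2$ be unit vectors at an angle $\theta\in(0,\pi/2]$, and put $Q_ax=\|x\|a$ and $Q_bx=\|x\|b$. There are right ideals $D_v$ of $S$, independent of $a$ and $b$, and representations $\Im^v$ on $\mathbb R^2$ with $T_e=I$, such that:*

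(1) *$D_u\cap D_v=\emptyset$ if $u\sim v$;*

(2) *in $\Im^v$, $T_t=Q_b$ for $t\in D_v$, and $T_t\in\{Q_a,I\}$ otherwise;*

(3) *in $\Im^v$, $F_v=\mathbb R_+b$, and $F_u=\mathbb R_+a$ for $u\sim v$.*

*In particular, in $\Im^v$,*
$$\varphi_a=4\sin^2(\theta/2)\,1_{D_v},\qquad d(a,F_v)=\sin\theta.\tag{3.3}$$

*Proof* The mappings $Q_a,Q_b$ are nonexpansive and fix $0$, and any product of them equals its leftmost factor. Send every element of $R_v$ to $Q_b$, every element of $R_u$ with $u\sim v$ to $Q_a$, and all other letters to $I$. These mappings are idempotent, and the only noncommuting pair is assigned to adjacent vertices. So the assignment defines a representation $\Im^v$ satisfying (3).

A word is sent to $Q_b$ exactly when it contains a letter from $R_v$ that is preceded by no letter from any $R_u$ with $u\sim v$. This property therefore depends only on the element of $S$ that the word represents. Let $D_v$ be the set of these elements. It is a right ideal, and (2) holds. For (1), consider the leftmost letter of a word that belongs to $R_u\cup R_v$. □

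**Lemma 3.3** *For every mean $\mu$ and every nonempty $U\subset V$, we have $\inf_{v\in U}\mu(D_v)\le1/\chi_f(U)$.*

*Proof* It suffices to treat finite $U$. By Lemma 3.2(1), the set $Y(t)=\{v\in U:t\in D_v\}$ is independent. The distribution $\pi(Y)=\mu\{t:Y(t)=Y\}$ covers $v$ with probability $\mu(D_v)$. Apply (2.2). □

**Lemma 3.4** *For every finite independent $Y\subset V$, there is a mean $\nu_Y$ such that $d(x,F_v)^2\le\nu_Y(\varphi_x)$ for all $v\in Y$, all representations and all $x$.*

*Proof* If $Y$ is empty, any mean will do. Otherwise write $Y=\{v_1,\dots,v_k\}$, take left invariant means $m^j$ on $B(R_{v_j})$, and put
$$\nu_Y(h)=m^1_{t_1}\cdots m^k_{t_k}\,h(t_1\cdots t_k).$$
For $s\in R_{v_j}$, we have $st_1\cdots t_k=t_1\cdots(st_j)\cdots t_k$, so $\nu_Y\circ l_s=\nu_Y$. By Lemma 2.1, $T_{\nu_Y}x\in F_{v_j}$ and $\|x-T_{\nu_Y}x\|^2\le\nu_Y(\varphi_x)$. □

The last lemma supplies a substitute for an invariant mean on every semigroup. The use of centres along right ideals goes back to Lim [15].

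**Lemma 3.5** *Every semigroup $R$ has a mean $\nu$ such that, for all representations of $R$ and all $x$,*
$$\rho(x):=\inf_J\sup_{t\in J}\varphi_x(t)\le4\nu(\varphi_x),$$
*where $J$ ranges over the right ideals of $R$.*

*Proof* Fix a representation and $x$. Let $r(J)$ and $c(J)$ be the Chebyshev radius and centre of $\{T_tx:t\in J\}$. Since $y\mapsto\sup_{t\in J}\|T_tx-y\|^2-\|y\|^2$ is convex,
$$\sup_{t\in J}\|T_tx-y\|^2\ge r(J)^2+\|y-c(J)\|^2,\quad\forall y\in H.\tag{3.4}$$
Given $\varepsilon>0$, choose $J$ with $r(J)^2\le\inf_{J'}r(J')^2+\varepsilon^2/4$, and put $z=c(J)$. For $t\in J$, the set $tJ$ is a right ideal contained in $J$. Each point $T_{ts}x$, $s\in J$, is within $r(J)$ of both $z$ and $T_tz$. By (3.4) for $tJ$, both $z$ and $T_tz$ are within $\varepsilon/2$ of $c(tJ)$. Using (3.4) also for $J$ with $y=x$, we get
$$\sup_{t\in J}\|T_tz-z\|\le\varepsilon,\qquad\|z-x\|^2\le\sup_{t\in R}\varphi_x(t).\tag{3.5}$$

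Now take $k$ representations $\{T^i_t\}$, points $x_i$ and weights $w_i>0$. Apply (3.5) to their direct sum, with squared norm $\sum w_i\|\cdot\|^2$, and to $x=(x_i)$. For $t\in J$,
$$\|T^i_tx_i-x_i\|\le2\|z_i-x_i\|+\varepsilon/\sqrt{w_i}.$$
Thus $(\sum w_i\rho(x_i))^{1/2}\le2\|z-x\|+\varepsilon\sqrt k$. Using (3.5) and letting $\varepsilon\to0$ gives
$$\sum_iw_i\rho(x_i)\le4\sup_{t\in R}\sum_iw_i\varphi_{x_i}(t).$$
So the convex cone in $B(R)$ generated by the functions $4\varphi_x-\rho(x)$, over all representations and points, misses the open convex cone $\{h:\sup h<0\}$. The separation theorem gives a nonzero positive functional that is nonnegative on the first cone. Its normalization is the required mean. □

We turn to the theorems.

*Proof of Theorem 3.2* Suppose that (3.1) holds, and let $v\in U$. By (3.3), $c\,\mu(D_v)\ge\cos^2(\theta/2)$. Letting $\theta\to0$ gives $\mu(D_v)\ge1/c$. Lemma 3.3 now gives $c\ge\chi_f(U)$.

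Conversely, let $c\ge\chi_f(U)$. For a finite nonempty $U_0\subset U$, take an optimal distribution $\pi$ in (2.2) and put $\mu_{U_0}=\sum_Y\pi(Y)\nu_Y$. By Lemma 3.4,
$$d(x,F_v)^2\le c\,\mu_{U_0}(\varphi_x),\quad\forall v\in U_0.$$
These means do not depend on the representation. Direct the sets $U_0$ by inclusion. Any weak\* cluster point of the net $\{\mu_{U_0}\}$ satisfies (3.1). □

*Proof of Theorem 3.1* Assume (i), and write $V=\bigcup_{k\ge1}V_k$ with every $V_k$ nonempty. Let $\mu^k$ be the mean given by Theorem 3.2 for $V_k$, and put $\mu=\sum_{k\ge1}2^{-k}\mu^k$. If $T_\mu x=x$, then $\mu^k(\varphi_x)=0$ for every $k$, so $x\in F_v$ for every $v$. This proves (ii). Lemma 3.1 shows that (ii) implies (iii), and clearly (iii) implies (iv).

Suppose that (i) fails, and let $\{\mu_n\}_{n\ge0}$ be any means. Put $\mu=\sum2^{-n-1}\mu_n$. By Lemma 3.3, each nonempty set $\{v:\mu(D_v)\ge1/k\}$ has fractional chromatic number at most $k$. These sets cannot cover $V$. Hence there is a vertex $v$ such that
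$$\mu_n(D_v)=0,\quad\forall n\ge0.\tag{3.6}$$
In $\Im^v$, (3.3) and Lemma 2.1 give $T_{\mu_n}a=a$ for all $n$, although $a\notin F(\Im^v)$. Take $N_i=A=I$, $\gamma=1$, $f\equiv a$ and $x_0=a$. Then (1.1) gives $x_n=a$ for all $n$, whatever the parameters are. This proves the last assertion.

To refute (iv), let $S$ act on $\ell^2(V;\mathbb R^2)$ by $\Im^v$ in coordinate $v$. This is a representation because every $\Im^v$ fixes $0$. Given $X$ and $\{\mu_n\}$, extend the means to $B(S)$ and choose $v$ as in (3.6). Repeat the preceding argument with the vector that has $a$ in coordinate $v$ and $0$ elsewhere. □

*Proof of Theorem 3.3* The choice $x_n=x_0$ shows that $E_n\le1$. If $\chi<\infty$, take $\mu$ from Theorem 3.2 with $U=V$ and $c=\chi$. Use the iteration of Lemma 2.4 with $M=T_\mu$, and let $p$ be the point of $F(\Im)$ nearest to $x_0$. By (3.1), (2.1) and Lemma 2.4,
$$d(x_n,F_v)^2\le\chi\,\mu(\varphi_{x_n})\le2\chi\langle x_n-Mx_n,x_n-p\rangle\le\chi/n.$$

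For the lower bound, fix a scheme and a number $c$ with $1\le c<\chi$. Deleting isolated vertices does not change $\chi_f$, since they can be added to every independent set. Lemma 3.3, applied to $\frac1n\sum_{k<n}\mu_k$, therefore gives a nonisolated vertex $v$ with
$$\sum_{k<n}\mu_k(D_v)\le n/c.$$
Put $\tau=\frac12\min\{1,\sqrt{c/n}\}$. Use $\Im^v$ with $\sin(\theta/2)=\tau$, and start at $x_0=a$. The origin is a common fixed point, and all iterates stay in the unit disc. Since $\langle a,b\rangle=1-2\tau^2$, Lemma 3.2(2) gives
$$\langle T_tx,a\rangle\ge\langle x,a\rangle-2\tau^21_{D_v}(t),\qquad\|x\|\le1.$$
By induction on $k$, the linear functional $\langle\cdot,a\rangle$ is at least $1-2\tau^2\sum_{j\le k}\mu_j(D_v)$ on $\operatorname{co}\{x_0,T_{\mu_0}x_0,\dots,T_{\mu_k}x_k\}$. Hence
$$\|x_n\|\ge\langle x_n,a\rangle\ge1-2\tau^2n/c\ge\tfrac12.$$
Choose $u\sim v$. The vector $x_n$ makes an angle of at least $\theta/2$ with one of the rays $F_u=\mathbb R_+a$ and $F_v=\mathbb R_+b$. Its distance from that ray is at least $\|x_n\|\tau\ge\tau/2$. Let $c\uparrow\chi$. □

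*Proof of Theorem 3.4* For $u\in S$, let $\nu_u$ be the mean of Lemma 3.5 for the subsemigroup $uS$. Define a mean on $B(S)$ by
$$\mu(h)=m_u\big(\nu_u(h|_{uS})\big).$$
Suppose that $T_\mu x=x$, so that $\mu(\varphi_x)=0$. Let $\varepsilon>0$, and let $J$ be a right ideal of $S$. Since $m(J)>0$, some $u\in J$ satisfies $4\nu_u(\varphi_x|_{uS})<\varepsilon^2$. By Lemma 3.5, $\varphi_x<\varepsilon^2$ on some right ideal $J'$ of $uS$. For $t\in J'$, the set $tuS\subset J'\subset J$ is a right ideal of $S$. Thus every right ideal of $S$ contains a right ideal on which $\varphi_x<\varepsilon^2$.

Fix one such right ideal $J_0$, and let $s\in S$. Since $sJ_0$ is a right ideal, there is $t\in J_0$ with $\varphi_x(st)<\varepsilon^2$. Then
$$\|T_sx-x\|\le\|x-T_tx\|+\|T_{st}x-x\|<2\varepsilon.$$
Hence $x\in F(\Im)$, so $\mu$ is determining. Lemma 3.1 gives (iii). □

**Corollary 3.1** *Every left reversible semigroup, amenable or not, satisfies (iii).*

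*Proof* The right ideals have the finite intersection property. Apply Theorem 3.4 to the limit along an ultrafilter that contains them. □

**Corollary 3.2** *If $\Gamma$ is complete, then the graph product of left amenable semigroups $R_v$ satisfies (iii) if and only if $V$ is countable.*

*Proof* In this case $\chi_f(U)=|U|$ for finite $U$. □

In the following examples the $R_v$ are arbitrary left amenable semigroups.

**Example 3.1** *There is a graph product that satisfies (iii), with $E_n\le2/\sqrt n$, and has the following property. For any countably many left reversible subsemigroups $S_k$, some representation has a point outside $F(\Im)$ that is fixed by every $S_k$.*

We use the shift graph of Erdős and Hajnal [16]. Let $\Lambda$ be a linearly ordered set with $|\Lambda|>2^{\aleph_0}$. The vertices are the pairs $(\xi,\eta)$ with $\xi<\eta$, and the edges are $(\xi,\eta)\sim(\eta,\zeta)$.

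Given finitely many vertices, choose a uniformly random subset $Z$ of their entries. The vertices $(\xi,\eta)$ with $\xi\in Z$ and $\eta\notin Z$ form an independent set, which covers each vertex with probability $1/4$. So $\chi_f(V)\le4$, and Theorems 3.1 and 3.3 apply.

On the other hand, the graph is not countably colourable. Indeed, in a proper colouring let $C_\eta$ be the set of colours of the pairs ending in $\eta$. For $\eta<\zeta$, the colour of $(\eta,\zeta)$ lies in $C_\zeta\setminus C_\eta$, so these $|\Lambda|$ sets are distinct.

If $S_k$ is left reversible, then $Y_k=\{v:S_k\cap D_v\ne\emptyset\}$ is independent, because the nonempty sets $S_k\cap D_v$ are right ideals of $S_k$. Choose $v\notin\bigcup_kY_k$. In $\Im^v$, every $S_k$ fixes $a$, but $S$ does not.

**Example 3.2** *There is a triangle-free graph with at most $2^{\aleph_0}$ vertices for which (i)–(iv) fail.* Thus all sequences of means can fail although two of any three of the semigroups $R_v$ commute.

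The construction is a transfinite version of Zykov's [17]. Define layers $L_\xi$, $\xi<\omega_1$, recursively. The layer $L_\xi$ consists of all triples $(\xi,i,Y)$, where $i<\omega_1$ and $Y$ is a countable, possibly empty, independent subset of $\bigcup_{\eta<\xi}L_\eta$. Join $(\xi,i,Y)$ to the elements of $Y$. Each layer is independent and, by induction, has at most $2^{\aleph_0}$ elements. There is no triangle, since the lower neighbours of each vertex form an independent set.

Suppose that $\mu$ is determining. By (3.3), $\mu(D_v)>0$ for all $v$. Regard $\mu$ as a Radon probability measure on the Stone–Čech compactification of $S$, and let $[v]$ be the class of the closure of $D_v$ in its measure algebra. Then $[v]\neq0$, and adjacent vertices have disjoint classes. In this algebra, every supremum is attained by a countable subfamily, and every decreasing $\omega_1$-sequence is eventually constant.

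By recursion on $\xi$, we choose a row of vertices $v_{\xi,i}=(\xi,i,Y_{\xi,i})$, $i<\omega_1$, such that
$$Y_{\xi,i}\subset\{v_{\eta,j}:\eta<\xi,\ j>i\}.\tag{3.7}$$
Once row $\eta$ is chosen, let $P_\eta\neq0$ be the eventual value of $\bigvee_{j>i}[v_{\eta,j}]$ as $i$ increases.

Consider stage $\xi$. By (3.7), each vertex chosen so far has only countably many neighbours among those chosen so far. Fix $i$, and list the ordinals below $\xi$ as a finite or infinite sequence $\eta_1,\eta_2,\dots$. Successively choose a countable subset $Z_k$ of row $\eta_k$ such that:

- its second indices exceed $i$;
- it contains no neighbour of $Z_1\cup\dots\cup Z_{k-1}$;
- $\bigvee_{v\in Z_k}[v]=P_{\eta_k}$.

This is possible because the first two conditions exclude only countably many indices. The set $Y_{\xi,i}=\bigcup_kZ_k$ is countable and independent, and it satisfies (3.7).

By construction, $[v_{\xi,i}]\wedge P_\eta=0$ for all $i$ and all $\eta<\xi$. Hence the $P_\xi$ are uncountably many pairwise disjoint elements of positive measure, which is impossible.

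**Remark 3.1** If $u\sim v$, then the regularity hypothesis of [8] cannot hold for $\Im^v$ on any left invariant space $X$ containing the coefficient functions. Indeed, $1_{D_v}\in X$, and $l_s1_{D_v}$ equals $1$ for $s\in R_v$ and $0$ for $s\in R_u$. Our positive results also need no invariance condition on the mappings $N_i$.

**Remark 3.2** The condition of Theorem 3.4 is not necessary. In the model case with generators $g_v$, let $\Gamma$ be a star with centre $0$ and uncountably many leaves. Then $\chi_f(V)=2$, but the right ideals $g_vg_0S$, $v\ne0$, are pairwise disjoint. We do not characterize arbitrary semigroups with a determining mean. The lower bound of Theorem 3.3 is not asserted for adaptively chosen means or for extrapolated steps.
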